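# Wasserstein Policy Learning with Treatment Shares: Minimax Regret for Lipschitz Quantile Curves, from Parametric to Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Leung, Wu and Zhang (2026) showed that, with finitely many actions, a Lipschitz utility of a one-dimensional Wasserstein barycenter can be optimized at the same rate as a scalar mean. They left continuous treatments open. We determine how far their rate extends when an action divides a unit among $d$ programs and only the resulting mixture distribution is observed. The scalar problem is then a linear model. We assume bounded outcomes, Lipschitz quantile curves, unconfoundedness and a known logging policy.

Consider unrestricted shares, $d\ge3$, $V$ contexts and $N=nV$ units. Under the best logging policy, the minimax regret for a worst-case $1$-Lipschitz utility is of order $1/m$, where $m$ is the least positive integer with $\binom{m+d-1}{d-1}\ge n/\log(en)$. The constants do not depend on $d$, $N$ or $V$. This rate is $(\log n/n)^{1/(d-1)}$ for fixed $d$, and $\log d/\log n$ when $(\log n)^2\le d\le n$. Adaptive experiments can at most remove the logarithm in the definition of $m$.

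For classes of Natarajan dimension $V$ with a bounded number of allocations, under overlap with the Dirichlet$(1/2)$ law, the rate $\sqrt{V/N}$ holds in the worst case if and only if $d\le3$.

**Keywords:** policy learning, distributional outcome, continuous treatment, minimax lower bound

## 1 Introduction

Offline policy learning uses logged data to choose a rule that maps covariates to treatments. For scalar outcomes and finitely many actions, a class of dimension $V$ can be learned from $N$ units with regret of order $\sqrt{V/N}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Huang et al. (2026) considered outcomes that are probability measures on the line, and evaluated a policy by a utility of their Wasserstein barycenter. They obtained the same rate up to logarithms, so the infinite-dimensional outcome carries no nonparametric price in their setting.

They name continuous treatments as an open direction. A general continuous treatment leads to slow rates even for scalar outcomes. To isolate the price of a distributional outcome, one needs a model in which the scalar problem stays parametric.

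Treatment shares give such a model. Suppose an agency divides the households of each village at random among $d$ programs, in proportions $a=(a_1,\dots,a_d)$. An anonymous survey then records the income distribution of the village. If there are no spillovers, this distribution is the mixture $\sum_j a_j\mathcal Y_j$, where $\mathcal Y_j$ is the distribution under program $j$ alone. The problem has three features.

- **A linear response.** Mean income is linear in $a$, and so is the distribution pooled over villages.
- **A nonlinear target.** The barycenter averages quantile curves, and the quantiles of a mixture are not linear in its weights.
- **Dependence between programs.** The barycenter therefore depends on how $\mathcal Y_1,\dots,\mathcal Y_d$ vary together across villages, although each village reveals only one mixture.

In this paper we find the cost of this dependence. Let $\Delta_m$ be the set of allocations whose shares are multiples of $1/m$. For $d\ge3$, regret of order $1/m$ requires about as many units per context as it takes to visit every point of $\Delta_m$, and that many units suffice.

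**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the estimator and the upper bounds, and Section 5 gives the lower bounds. The appendices contain the proofs.

**Contributions.** Under the assumptions of Section 3, we prove the following.

- We determine the offline minimax regret for unrestricted shares on finitely many contexts, for every $d\ge3$ and with constants independent of $d$ (Theorems 2 and 3). One fixed Lipschitz utility is hardest for all $d$, $N$ and $V$.
- No sample size polynomial in $d$ makes the worst-case regret vanish as $d\to\infty$, even in an adaptive experiment. This holds for the median of the barycenter as well. Polynomially many units suffice for the mean (Proposition 2).
- For fixed $d$ and policies with a bounded number of allocations, the parametric rate extends to three programs with no logarithmic loss. With four or more, the worst-case exponent is exactly $1/(d-1)$ (Theorems 1 and 4).
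- For the integrated quantile utility used by Huang et al., the parametric rate fails in the worst case once $d\ge6$ (Theorem 4).

## 2 Related Works

**Policy learning with continuous treatments.** Kallus and Zhou (2018) smooth over the treatment with a kernel. Kim and Wang (2026) give minimax regret bounds for scalar dose responses in Sobolev classes. Demirer et al. (2019) obtain parametric regret when the value is linear in known features of the action. Each block of our estimator is a score of their kind, with polynomial features. Random assignment of shares to clusters is studied by Baird et al. (2018), and $\Delta_m$ is the simplex-lattice design of Scheffé (1958).

**Causal inference with distributional outcomes.** Lin et al. (2023) define treatment effects through Wasserstein barycenters, and Bhattacharjee et al. (2025) allow continuous treatments. We take the objective and the regularity conditions from Huang et al. (2026), whose lower bound has the parametric order.

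The closest estimation work is Bourarach et al. (2026), who find minimax rates for barycenters when each distribution is observed through finitely many draws. They estimate Legendre coefficients of quantile curves, which are rescaled L-moments (Hosking, 1990). Their lower bounds use distributions that are affine in a latent parameter. We use both devices. In our problem each distribution is observed exactly, and the difficulty is to pass between allocations.

**Random coefficients and hidden directions.** Our hard instances reduce to a linear random coefficient model. Work on that model mainly estimates the coefficient density in fixed dimension (Hoderlein et al., 2010; Gaillac and Gautier, 2019). A periodic perturbation along a hidden direction appears in continuous learning with errors (Bruna et al., 2021). Our use of Bessel's inequality follows lower bounds for statistical queries (Blum et al., 1994). Here it restricts all learners, whatever their computational power.

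## 3 Policy Learning with Treatment Shares

### 3.1 Notations and Assumptions

Let $d\ge2$, $k=d-1$ and $\Delta=\{a\in[0,1]^d:\sum_ja_j=1\}$. We call a point of $\Delta$ an allocation. Let $\sigma$ be the Dirichlet$(1/2,\dots,1/2)$ law on $\Delta$. The data are $N$ independent copies of $(X,A,\mathcal Y)$, with context $X\in\mathcal X$ and allocation $A\in\Delta$.

**Assumption 1 (Consistency and boundedness).** Each unit carries random probability measures $\mathcal Y_1,\dots,\mathcal Y_d$ on $[0,1]$. Its potential outcomes are $\mathcal Y[a]=\sum_ja_j\mathcal Y_j$, and $\mathcal Y=\mathcal Y[A]$.

We write $F_a$ for the distribution function of $\mathcal Y[a]$ and $Q_a=\mathcal Y[a]^{-1}$ for its quantile curve.

**Assumption 2 (Unconfoundedness).** Given $X$, the allocation $A$ is independent of $(\mathcal Y_1,\dots,\mathcal Y_d)$.

**Assumption 3 (Overlap).** The conditional law $f_0(\cdot\mid x)$ of $A$ is known. For some $\underline f\in(0,1]$ and all $x$, it satisfies $f_0(\cdot\mid x)\ge\underline f\,\sigma$.

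**Assumption 4 (Quantile regularity).** Almost surely, $Q_a$ is $\mathcal U$-Lipschitz on $[0,1]$ for every $a\in\Delta$. We take $\mathcal U\ge2$.

Assumption 4 holds, for example, if each $\mathcal Y_j$ has density at least $1/\mathcal U$ on $[0,1]$. Throughout, $C$ denotes a constant depending at most on $\mathcal U$, and $c>0$ denotes an absolute constant.

### 3.2 The Wasserstein Barycenter Objective

On the line, $\mathcal W_2(\nu,\nu')=\|\nu^{-1}-\nu'^{-1}\|_2$. The barycenter $\mu(\pi)$ induced by a policy $\pi:\mathcal X\to\Delta$ therefore has quantile curve
$$q_\pi=\mathbb E\,Q_{\pi(X)}$$
(Huang et al., 2026, Appendix A). For a known utility $U$ and a class $\Pi$, the regret is
$$\mathcal R(\pi)=\sup_{\pi'\in\Pi}U(\mu(\pi'))-U(\mu(\pi)).$$

**Assumption 5 (Lipschitz utility).** $|U(\nu)-U(\nu')|\le L_U\mathcal W_2(\nu,\nu')$ for all $\nu,\nu'$.

In particular, $\mathcal R\le L_U$.

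### 3.3 Policy-class Complexity and Lattice Resolution

A *menu* is a finite set of allocations that contains the values of all policies in $\Pi$. The *Natarajan dimension* of $\Pi$ is the largest number of contexts at which one can fix two distinct actions each, so that $\Pi$ realizes every combination of them. We assume that suprema over $\Pi$ are measurable.

Define
$$\Delta_m=\{a\in\Delta:ma\in\mathbb Z^d\},\qquad M_m=|\Delta_m|=\binom{m+k}{k},\qquad \mathsf m(n)=\min\{m\ge1:M_m\ge n\}.$$
Lemma 1 shows that, for $n\ge3$ and with absolute constants,
$$
\mathsf m(n)\asymp
\begin{cases}
k\,n^{1/k},&k\le\log n,\\[3pt]
1+\dfrac{\log n}{\log(ek/\log n)},&k\ge\log n.
\end{cases}
\tag{1}
$$

## 4 Main Results

**Identification.** The logging policy may never select $\pi(X)$ exactly, so ordinary inverse propensity weighting is unavailable. The next fact replaces it.

**Proposition 1.** *Under Assumption 1, if $p$ is a polynomial of degree less than $m$, then $a\mapsto\int_0^1p(t)Q_a(t)\,dt$ is a polynomial of degree at most $m$.*

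The proof is in Appendix A.

We recover a polynomial at one point by integrating it against a kernel. If $y$ is uniform on the unit sphere of $\mathbb R^d$, then $(y_1^2,\dots,y_d^2)$ has law $\sigma$. Let $Z_r$ be the reproducing kernel of the polynomials of degree at most $r$ on this sphere, under the uniform probability measure. Put
$$K_m(a,b)=2^{-d}\sum_{\epsilon\in\{\pm1\}^d}Z_{2m}\big((\sqrt{a_j})_j,(\epsilon_j\sqrt{b_j})_j\big).$$
Then $\int K_m(a,b)p(b)\,\sigma(db)=p(a)$ for every polynomial $p$ of degree at most $m$.

**Statistical barrier.** The squared norm of $K_m$ grows quickly with $m$. A single kernel for the whole quantile curve would impose this variance on its large, low-degree components. We therefore give each range of degrees its own kernel.

### 4.1 Regret Upper Bound for Finite Menus

Let $\mathcal L_0$ be the orthogonal projection of $L_2[0,1]$ onto the constants. For $u\ge1$, let $\mathcal L_u$ project onto the span of the Legendre polynomials with degrees in $[2^{u-1},2^u)$. Write $\lambda(\cdot,x)=d\sigma/df_0(\cdot\mid x)$, so that $\lambda\le1/\underline f$. For a power of two $J$, define
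$$\Gamma(a)=\lambda(A,X)\sum_{u:\,2^u\le J}K_{2^u}(a,A)\,\mathcal L_u\mathcal Y^{-1},\qquad \hat q_\pi=\frac1N\sum_{i=1}^N\Gamma_i(\pi(X_i)).$$
Project $\hat q_\pi$ in $L_2$ onto the nondecreasing $[0,1]$-valued functions, and let $\hat\mu(\pi)$ be the measure with this quantile curve. The learned policy $\hat\pi$ maximizes $U(\hat\mu(\pi))$ over $\Pi$.

**Theorem 1.** *Suppose Assumptions 1–5 hold. Let $\Pi$ have Natarajan dimension $V\ge1$ and a menu of size $D\ge2$, and put $n=\underline fN/(V\log D)$. Let $J$ be the largest power of two with $2J<\mathsf m(n)$, or $J=1$ if there is none. Then*
$$\mathbb E\,\mathcal R(\hat\pi)\le\frac{CL_U}{\mathsf m(n)}\quad\text{if }d\ge3,\qquad\qquad \mathbb E\,\mathcal R(\hat\pi)\le CL_U\sqrt{\frac{V\log D}{\underline fN}}\quad\text{if }d\le3.$$

**Proof sketch.** Each block is estimated without bias, and truncation costs $C/J$. Block $u$ contributes at most $C4^{-u}M_{2^{u+1}}/\underline f$ to the variance. The last block dominates when $d\ge4$, and the first dominates when $d=2$. When $d=3$, these bounds are all of the same order, and adding them would lose a logarithm. We avoid the loss by showing that nearby allocations distribute the roughness of their quantile curves over scales in almost the same way. Appendix B gives the proof.

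**Interpretation.** With two or three programs, the rate of Huang et al. survives even if no logged unit received an allocation on the menu. For fixed $d\ge4$, the bound is of order $n^{-1/(d-1)}$. The slowdown comes from the barycenter, as the following comparison shows.

**Proposition 2.** *In the setting of Theorem 1, replace $\mu(\pi)$ by the pooled distribution $\mathbb E\,\mathcal Y[\pi(X)]$, and let $U$ be $1$-Lipschitz for $\mathcal W_1$. Then some learner has expected regret at most $Cd/\sqrt n$.*

This covers the mean. It also covers unrestricted shares for the mean, because an optimal policy then uses only the $d$ pure programs.

### 4.2 Regret Upper Bound for Unrestricted Shares

**Theorem 2.** *Suppose Assumptions 1–5 hold and $d\ge3$. Let $\mathcal X=\{1,\dots,V\}$, let $\Pi$ contain all maps $\mathcal X\to\Delta$, and suppose $n=\underline fN/V\ge1$. There is a learner with*
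$$\mathbb E\,\mathcal R(\hat\pi)\le\frac{CL_U}{\mathsf m\big(n/\log(en)\big)}.$$

**Proof sketch.** Random rounding to $\Delta_{m^2}$ changes a barycenter by $C/m$, whatever the value of $d$. We apply Theorem 1 to this menu. See Appendix C.

**Interpretation.** If $(\log n)^2\le d\le n$, the bound is of order $\log d/\log n$. Treating each rounded allocation as a separate action guarantees only the square root of this quantity. The polynomial structure allows us to search $\Delta_{m^2}$ at roughly the sampling cost of $\Delta_m$.

## 5 Minimax Lower Bound

We use three fixed utilities:
$$U^\circ(\nu)=\int_{7/16}^{9/16}|\nu^{-1}(t)-t|\,dt,\qquad U_{\rm med}(\nu)=\nu^{-1}(1/2),\qquad U_{1/2}(\nu)=\int_0^{1/2}\nu^{-1}(t)\,dt.$$
The first is a trimmed distance from the uniform law, and the third is the integrated quantile utility of Huang et al. Both are $1$-Lipschitz for $\mathcal W_1$, and hence for $\mathcal W_2$. The median does not satisfy Assumption 5, and we claim only lower bounds for it.

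Let $\mathcal P_{\rm lower}$ be the set of laws of $(X,\mathcal Y_1,\dots,\mathcal Y_d)$ under which every $\mathcal Y_j$ has a density on $[0,1]$ with values in $[1/2,2]$. These laws satisfy Assumption 4 with $\mathcal U=2$. Learners may be randomized.

**Theorem 3 (Unrestricted shares).** *Let $d\ge2$, $\mathcal X=\{1,\dots,V\}$ and $n=N/V\ge1$. Let $\Pi$ contain all maps $\mathcal X\to\Delta$, and let $U\in\{U^\circ,U_{\rm med}\}$.*

*(a) For every logging policy and every learner,*
$$\sup_{\mathcal P_{\rm lower}}\mathbb E\,\mathcal R(\hat\pi)\ge\frac{c}{\mathsf m\big(n/\log(en)\big)}.$$

*(b) If the learner may choose each $A_i$ after seeing $X_i$ and all earlier observations, then*
$$\sup_{\mathcal P_{\rm lower}}\mathbb E\,\mathcal R(\hat\pi)\ge\frac{c}{\mathsf m(n)}.$$

**Theorem 4 (Two allocations).** *Let $d\ge2$, $N,V\ge1$ and $\underline f\in(0,1]$, and put $n=\underline fN/V$. There exist a logging policy satisfying Assumption 3 and a two-point menu, depending on $d$ and $n$, with the following property. For every class of Natarajan dimension $V$ on this menu and every learner with values in the class,*
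$$
\sup_{\mathcal P_{\rm lower}}\mathbb E\,\mathcal R(\hat\pi)\ge
\begin{cases}
c/\mathsf m(n),&U\in\{U^\circ,-U^\circ,U_{\rm med}\},\\
c/\mathsf m(n)^2,&U=U_{1/2}.
\end{cases}
$$

**Proof sketch.** Every quantile curve carries a ripple whose height and wavelength are of order $1/m$. Its phase is a random linear function of the allocation, so the ripples normally cancel in the barycenter. We tilt the law of the phases so that they partly align at one hidden point $b\in\Delta_m$. The tilts for different $b$ are orthogonal. Bessel's inequality then shows that one observation, at any allocation, carries average information $O(1/M_m)$ about $b$. Appendix D gives the proofs.

**Interpretation.** For $d\ge3$, Theorem 3(a) matches Theorem 2 with $f_0=\sigma$. Thus $\sigma$ is a rate-optimal logging policy. Theorem 4 matches Theorem 1 in $d$, $N$, $V$ and $\underline f$ when the menu size is bounded.

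The contrast with scalar outcomes is largest when there are many programs. Take no covariates and $N=d^K$, with $K\ge3$ fixed. The regret for the mean tends to zero as $d\to\infty$. By (1), the worst-case regret for $U^\circ$, or for the median of the barycenter, stays above $c/K$ under every adaptive design.

## 6 Conclusion

For treatment shares and bounded menus, the parametric rate of Huang et al. (2026) extends to three programs and, in the worst case, no further. From three programs on, regret is governed by the finest lattice of allocations that the sample could cover. It becomes logarithmic when the programs are numerous, although every unit responds linearly and has a density bounded above and below.

Our upper bounds use a known logging policy that dominates a multiple of $\sigma$, and we have not treated estimated propensities. For adaptive experiments with fixed $d\ge3$, our bounds differ by a factor $(\log n)^{1/(d-1)}$.

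## Appendix A. Polynomial Representation and Lattice Sizes

**Proof of Proposition 1.** For $t\in(0,1]$ we have $Q_a(t)=\int_0^1\mathbf 1\{F_a(z)<t\}\,dz$. Hence
$$\int_0^1p(t)Q_a(t)\,dt=\int_0^1\int_{F_a(z)}^1p(t)\,dt\,dz.$$
The inner integral is a polynomial of degree at most $m$ in $F_a(z)$, and $F_a(z)$ is linear in $a$. ∎

**Lemma 1.** *The following hold uniformly in $d$.*

1. *$M_{\lfloor m/2\rfloor}\le(3/4)^{\min(m,k)}M_m$. Consequently $\mathsf m(\kappa n)\le C_\kappa\mathsf m(n)$ for each $\kappa\ge1$.*
2. *If $1\le m'\le m$ and $1\le j\le\min(k,3)$, then $M_{m'}\le24(m'/m)^jM_m$.*
3. *Formula (1) holds.*

*Proof.* For $m'\le m$,
$$\frac{M_{m'}}{M_m}=\prod_{i=1}^k\frac{m'+i}{m+i}.$$
Each factor is at most $1$, and at most $(i+1)m'/m$. It is at most $3/4$ if $m'\le m/2$ and $i\le m$. This proves the two inequalities for $M$. In particular $\mathsf m(4n/3)\le2\mathsf m(n)$, which we iterate.

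For part 3, we use
$$\Big(\frac{m+k}{j}\Big)^j\le M_m\le\Big(\frac{e(m+k)}{j}\Big)^j,\qquad j\in\{m,k\}.$$

Suppose $k\le\log n$. The lower inequality gives $\mathsf m(n)\le\lceil kn^{1/k}\rceil$. If $M_m\ge n$, then $m+k\ge kn^{1/k}/e$. Also $2^{m+k}\ge n\ge e^k$, so $m\ge0.4k$. Together these give $m\ge ckn^{1/k}$.

Suppose instead that $x=k/\log n\ge1$, and put $m_0=\log n/\log(ex)$. If $m\le\theta m_0$ with $\theta\le1$, then
$$\log M_m\le m\log(2ek/m)\le\theta\big(3+\log(1/\theta)\big)\log n.$$
This is below $\log n$ for a small absolute $\theta$. Conversely, if $x\ge3$, then $m=\lceil4m_0\rceil$ gives $\log M_m\ge4m_0\log(1+x/4)\ge\log n$. If $x\le3$, then $m=2k=O(m_0)$ gives $M_m\ge3^k\ge n$. ∎

## Appendix B. Proof of Theorem 1

We need three lemmas.

**Lemma 2 (Kernel bounds).** *For all $a,b\in\Delta$,*
$$|K_m(a,b)|\le2M_{2m},\qquad \int K_m(a,b)^2\,\sigma(db)\le2M_{2m}.$$
*If $d=3$, then also $\int K_m(a,b)^2\|a-b\|_1\,\sigma(db)\le Cm^{3/2}$.*

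*Proof.* Put $r=2m$ and $x=(\sqrt{a_j})_j$, and let $dy$ denote the uniform probability on the sphere. By rotation invariance, $Z_r(x,x)=\int Z_r(x,y)^2dy$ equals the dimension of the space that $Z_r$ reproduces. This dimension is $M_r+M_{r-1}$. The first two bounds follow from the Cauchy–Schwarz and Jensen inequalities.

Let $d=3$, so that the dimension is $(r+1)^2$. Set $\mathcal E=\int(1-x\cdot y)Z_r(x,y)^2dy$. The polynomial $(1-x\cdot y)Z_{r-1}(x,y)$ has degree at most $r$ and vanishes at $y=x$, so it is orthogonal to $Z_r(x,\cdot)$. Since $\int(Z_r-Z_{r-1})^2dy=2r+1$,
$$\mathcal E=\int(1-x\cdot y)Z_r(Z_r-Z_{r-1})\,dy\le\sqrt{2(2r+1)\mathcal E}.$$
Thus $\mathcal E\le2(2r+1)$. For $b=(y_j^2)_j$ we have $\|a-b\|_1\le2\|x-y\|_2=2\sqrt{2(1-x\cdot y)}$. By Jensen and Cauchy–Schwarz, the last integral in the lemma is at most $2(r+1)\sqrt{2\mathcal E}$. ∎

We next record that
$$\|Q_a-Q_b\|_\infty\le2\,\mathcal U\,\|F_a-F_b\|_\infty. \tag{2}$$
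To see this, let $\eta=\|F_a-F_b\|_\infty$. We may assume $\eta<1$. For $0<t\le1-\eta$ we have $Q_b(t)\le Q_a(t+\eta)\le Q_a(t)+\mathcal U\eta$. Passing from $1-\eta$ to a larger $t$ adds at most $\mathcal U\eta$ to $Q_b$ and does not decrease $Q_a$. Exchanging $a$ and $b$ proves (2).

Extend each quantile curve continuously to $\mathbb R$ by constants, and put
$$\delta_hQ(t)=Q(t+h)-2Q(t)+Q(t-h),\qquad \omega(Q,r)=\sup_{0<h\le r}\|\delta_hQ\|_{L_2(\mathbb R)}.$$

**Lemma 3 (Roughness across scales).** *Under Assumptions 1 and 4, for all $a,b\in\Delta$ and $r>0$,*
$$\sum_{u\in\mathbb Z}4^u\omega(Q_a,2^{-u})^2\le C,\qquad \omega(Q_b,r)^2\le\omega(Q_a,r)^2+5\,\mathcal U^2r^2\|a-b\|_1.$$

*Proof.* Plancherel's identity gives
$$\omega(Q_a,r)^2\le\frac1{2\pi}\int\min(r^4\xi^4,16)\,\xi^{-2}\,|\widehat{Q_a'}(\xi)|^2\,d\xi.$$
The sum $\sum_u\min(4^{-u}\xi^2,16\cdot4^u\xi^{-2})$ is bounded uniformly in $\xi$, and $\|Q_a'\|_2\le\mathcal U$. This proves the first claim.

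For the second claim, (2) allows us to assume by continuity that all coordinates of $a$ and $b$ are positive. Then $\varrho=d\mathcal Y[a]/d\mathcal Y[b]$ is bounded above and away from zero. Define
$$R(t)=\int_0^t\varrho(Q_b(s))\,ds\quad\text{for }t\in[0,1],$$
and $R(t)=t$ elsewhere. This map is increasing and bi-Lipschitz, and
$$\int|R'-1|=\int|\varrho-1|\,d\mathcal Y[b]\le\|a-b\|_1.$$
If $\tau$ has density $R'$ on $[0,1]$, then $R(\tau)$ is uniform and $Q_b(\tau)$ has law $\mathcal Y[a]$. So the continuous nondecreasing map $Q_b\circ R^{-1}$ sends the uniform law to $\mathcal Y[a]$. It follows that $Q_b=Q_a\circ R$, and hence
$$|\delta_hQ_b(t)-(\delta_hQ_a)(R(t))|\le\mathcal U\int_{t-h}^{t+h}|R'-1|.$$
Each second difference is a difference of two numbers in $[0,\mathcal Uh]$, so its absolute value is at most $\mathcal Uh$. Therefore
$$\|\delta_hQ_b\|_2^2\le\int(\delta_hQ_a)(R(t))^2\,dt+4\,\mathcal U^2h^2\|a-b\|_1.$$
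Insert $1=R'+(1-R')$ into the last integral and change variables in the first part. The integral is then at most $\|\delta_hQ_a\|_2^2+\mathcal U^2h^2\|a-b\|_1$. ∎

The third lemma is a Hilbert-valued form of a standard maximal inequality; compare Chernozhukov et al. (2014).

**Lemma 4 (Uniform deviation).** *Let $\Pi$ be as in Theorem 1, and put $H=V\log D$. Let $(X_i,\Gamma_i)$ be i.i.d., with $\Gamma(a)$ in a separable Hilbert space. Suppose that $\|\Gamma(a)\|\le B$ and $\mathbb E[\|\Gamma(a)\|^2\mid X]\le v^2$ for every $a$ in the menu. Then*
$$\mathbb E\sup_{\pi\in\Pi}\big\|(\mathbb P_N-\mathbb P)\Gamma(\pi(X))\big\|\le C\Big(v\sqrt{H/N}+BH/N\Big).$$

*Proof.* On $r\ge V$ points, $\Pi$ has at most $(erD^2/V)^V$ labelings (Haussler and Long, 1995). Suppose that $K\ge e^V$ policies disagree pairwise with probability at least $\eta\in(0,1]$ under some law. With positive probability, $r=\lceil2\log K/\eta\rceil$ independent points separate all of them. So $x=(\log K)/V$ satisfies $x\le\log(3exD^2/\eta)$. Since $\log x\le x/2$,
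$$\log K\le2V\log(3eD^2/\eta). \tag{3}$$
This bound also holds when $K<e^V$.

Put
$$\Phi=\max_a\|\Gamma(a)\|,\qquad \hat v^2=\sup_\pi\mathbb P_N\|\Gamma(\pi(X))\|^2,\qquad \rho=\hat v+(\mathbb P_N\Phi^2/D)^{1/2}.$$
Then $\mathbb E\rho\le\mathbb E\hat v+v$. The squared empirical $L_2$ distance between the scores of $\pi$ and $\pi'$ is at most $4\mathbb P_N[\Phi^2\mathbf 1\{\pi\ne\pi'\}]$. Apply (3) to the law proportional to $\Phi^2\,d\mathbb P_N$. The log covering number at radius $\epsilon\le2\rho$ is then at most $2V\log(12eD^3\rho^2/\epsilon^2)$.

Rademacher sums in a Hilbert space satisfy
$$\mathbb P\Big(\Big\|\sum_i\varepsilon_ix_i\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i\|x_i\|^2}\Big)$$
(Pinelis, 1994). Symmetrization and Dudley's entropy bound therefore give
$$\mathbb E\sup_\pi\|(\mathbb P_N-\mathbb P)\Gamma(\pi(X))\|\le C\sqrt{H/N}\,(\mathbb E\hat v+v). \tag{4}$$
Apply (4) to the real scores $\|\Gamma(a)\|^2$. Their analogues of $v$ and $\hat v$ are at most $Bv$ and $B\hat v$, so
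$$(\mathbb E\hat v)^2\le\mathbb E\hat v^2\le v^2+CB\sqrt{H/N}\,(\mathbb E\hat v+v).$$
Hence $\mathbb E\hat v\le C(v+B\sqrt{H/N})$. Substituting in (4) finishes the proof. ∎

**Proof of Theorem 1.** If $\mathsf m(n)\le2$, the claims follow from $\mathcal R\le L_U$. Otherwise $M_{2J}<n$ and $J\ge\mathsf m(n)/4$. The projection onto quantile curves is nonexpansive and fixes $q_\pi$, so
$$\mathcal R(\hat\pi)\le2L_U\sup_\pi\|\hat q_\pi-q_\pi\|_2.$$

*Step I: Bias.* By Jackson's theorem, the $L_2[0,1]$ distance from $Q$ to the polynomials of degree at most $r$ is at most $C\omega(Q,1/r)$ for $r\ge2$ (DeVore and Lorentz, 1993, Chapter 7). Together with Lemma 3, this gives
$$\|\mathcal L_uQ_b\|_2\le C\omega(Q_b,2^{2-u})\quad(u\ge3),\qquad \|\mathcal L_uQ_b\|_2\le C2^{-u}\quad(u\ge0). \tag{5}$$
By Proposition 1, $b\mapsto\mathcal L_uQ_b$ is a polynomial of degree at most $2^u$. Unconfoundedness and the reproducing property yield
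$$\mathbb E[\Gamma(a)\mid X,\mathcal Y_1,\dots,\mathcal Y_d]=\sum_{2^u\le J}\mathcal L_uQ_a.$$
Thus $\|\mathbb E\hat q_\pi-q_\pi\|_2\le C/J$.

*Step II: Size of the scores.* The blocks are orthogonal. Lemma 2 and (5) give
$$\|\Gamma(a)\|_2^2\le C\underline f^{-2}\sum_{2^u\le J}4^{-u}M_{2^{u+1}}^2, \tag{6}$$
$$\mathbb E\big[\|\Gamma(a)\|_2^2\mid X,\mathcal Y_1,\dots,\mathcal Y_d\big]\le\frac1{\underline f}\sum_{2^u\le J}\int K_{2^u}(a,b)^2\|\mathcal L_uQ_b\|_2^2\,\sigma(db). \tag{7}$$
The $u$th integral in (7) is at most $C4^{-u}M_{2^{u+1}}$.

For $d\ge3$, apply Lemma 1(2) with $j=2$ to (6). We may take $B=CM_{2J}/(\underline fJ)$.

For $d\ge4$, apply Lemma 1(2) with $j=3$ to (7). We may take $v^2=CM_{2J}/(\underline fJ^2)$.

For $d=3$, combine the first bound in (5) with Lemmas 2 and 3. The sum in (7) is at most
$$C+C\sum_{u\ge3}\Big(4^u\omega(Q_a,2^{2-u})^2+4^{-u}2^{3u/2}\Big)\le C.$$
Since $M_{2J}\ge J^2$, the same choice of $v$ is valid.

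*Step III: Combination.* For $d\ge3$, Lemma 4 gives
$$\mathbb E\sup_\pi\|\hat q_\pi-q_\pi\|_2\le\frac CJ\Big(1+\sqrt{M_{2J}/n}+M_{2J}/n\Big)\le\frac C{\mathsf m(n)}.$$
For $d=3$ we have $M_m\le3m^2$, so the right side is at most $C/\sqrt n$.

For $d=2$ we have $M_m=m+1$ and $J\asymp n$. Equations (6) and (7) allow $B=C\sqrt{\log(2J)}/\underline f$ and $v^2=C/\underline f$. Lemma 4 again gives $C/\sqrt n$. ∎

**Proof of Proposition 2.** Since $F_a$ is linear in $a$, the score $\lambda(A,X)K_1(a,A)F_A\in L_2[0,1]$ is conditionally unbiased for $F_a$. By Lemma 2, Lemma 4 applies with $B=v^2=d(d+1)/\underline f$. Project the estimate onto distribution functions and maximize the estimated utility. On $[0,1]$, the distance $\mathcal W_1$ is at most the $L_2$ distance between distribution functions. The expected regret is therefore at most $\min\{1,C(d/\sqrt n+d^2/n)\}\le Cd/\sqrt n$. ∎

## Appendix C. Proof of Theorem 2

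Put $n'=n/\log(en)$ and $m=\mathsf m(n')$. We may assume $m\ge2$.

We first round by Maurey's sampling argument. Fix a unit and an allocation $a$. Draw $m^2$ independent programs from $a$, and let $b\in\Delta_{m^2}$ be their empirical frequencies. Now draw one outcome from each selected $\mathcal Y_j$. These outcomes are i.i.d. from $\mathcal Y[a]$, and $F_b$ is the conditional expectation of their empirical distribution function given the programs. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb E\|F_b-F_a\|_\infty\le C/m$.

The law of $b$ does not depend on the unit. Round a policy $\pi$ in this way at every context, apply (2), and average over units. Some policy $\pi'$ with values in $\Delta_{m^2}$ then satisfies $\|q_\pi-q_{\pi'}\|_2\le C/m$.

Apply Theorem 1 to all policies with this menu. The class has Natarajan dimension $V$, and $D=M_{m^2}$. The expected regret relative to $\Pi$ is at most
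$$\frac{CL_U}{m}+\frac{CL_U}{\mathsf m(n/\log D)}.$$

It remains to show that $\mathsf m(n/\log D)\ge cm$. Put $l=\min(m,k)$, and note that $m\le M_{m-1}<n'\le n$. The inequality $M_{i+j}\le M_iM_j$ gives $D\le M_{m-1}^{2m}$. Also $D\le(m^2+1)^k\le M_{m-1}^{3k}$. Hence $\log D\le3l\log n$, and $n/\log D\ge n'/(3l)$. By Lemma 1(1), for an absolute constant $\kappa$,
$$M_{\lfloor(m-1)/2\rfloor}<(3/4)^{l-1}n'\le\kappa\,n/\log D.$$
Thus $\mathsf m(\kappa n/\log D)\ge m/2$. A second use of Lemma 1(1) removes $\kappa$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Outcome distributions.** Fix an integer $m\ge1$, and put
$$h=\frac1{32\pi m},\qquad \beta=\frac h8.$$
Choose smooth functions $g,\chi:[0,1]\to[0,1]$ as follows.

- $g(0)=g(1)=0$, $g=1$ on $[1/4,3/4]$, and $|g'|\le5$.
- $\chi$ is supported in $[1/4,3/4]$, $\chi=1$ on $[3/8,5/8]$, and $|\chi'|\le10$.

For $|w|\le1/16$, define
$$T_w(u)=u+wg(u),\qquad G(u)=u+\beta\chi(u)\cos\Big(\frac{u-1/2}h+\vartheta\Big).$$
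The phase is $\vartheta=0$, except for the utility $U_{1/2}$, where it is $\pi/2$. Both maps are increasing bijections of $[0,1]$, with $T_w'\in[11/16,21/16]$ and $G'\in[3/4,5/4]$.

Let $\nu_w$ be the image under $G$ of the probability measure $(1+wg'(u))\,du$. It is affine in $w$, its density lies in $[1/2,2]$, and its quantile curve is $G\circ T_w^{-1}$. On $\mathcal I=[7/16,9/16]$,
$$\nu_w^{-1}(t)=t-w+\beta\cos\Big(\frac{t-1/2-w}h+\vartheta\Big). \tag{8}$$

**Latent variables.** Under $\mathsf P_0$, let $S,\Theta_1,\dots,\Theta_d$ be independent and uniform on $[-1/32,1/32]$. Set $\mathcal Y_j=\nu_{S+\Theta_j}$. Then
$$\mathcal Y[a]=\nu_{W_a},\qquad W_a=S+\langle a,\Theta\rangle.$$
For $b\in\Delta_m$, define
$$r_b=\cos(W_b/h),\qquad d\mathsf P_b=(1+r_b/2)\,d\mathsf P_0.$$
This is a probability law, because $S/h$ is uniform over a whole number of periods. We write $\mathsf E_0$ and $\mathsf E_b$ for the corresponding expectations.

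The functions $e^{i\langle b,\Theta\rangle/h}$, $b\in\Delta_m$, are orthonormal under $\mathsf P_0$. Put
$$\gamma_b(a)=\mathsf E_0\,e^{i\langle a-b,\Theta\rangle/h}=\prod_{j=1}^d\frac{\sin(\pi m(a_j-b_j))}{\pi m(a_j-b_j)},$$
where $0/0=1$. Orthonormality and Bessel's inequality give
$$\gamma_b(b')=\mathbf 1\{b=b'\}\quad(b'\in\Delta_m),\qquad \sum_{b\in\Delta_m}\gamma_b(a)^2\le1\quad(a\in\Delta). \tag{9}$$
Integrating over $S$ shows that $\mathsf E_0e^{iW_a/h}=\mathsf E_0e^{i(W_a+W_b)/h}=0$. Moreover, $\mathsf P_b$ is invariant under $(S,\Theta)\mapsto(-S,-\Theta)$. Therefore
$$\mathsf E_b\,e^{\pm iW_a/h}=\gamma_b(a)/4,\qquad \mathsf E_bW_a=0. \tag{10}$$

**Policy values.** Let $X$ be uniform on $V$ contexts. At context $x$ use the law $\mathsf P_{b_x}$, where $b_x\in\Delta_m$. Every such population belongs to $\mathcal P_{\rm lower}$. Write
$$\bar\gamma(\pi)=\frac1V\sum_x\gamma_{b_x}(\pi(x)).$$
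For $\vartheta=0$, equations (8) and (10) give $q_\pi(t)=t+(\beta/4)\bar\gamma(\pi)\cos((t-1/2)/h)$ on $\mathcal I$. The interval $\mathcal I$ contains a whole number of periods. Hence, for an absolute $c_1>0$,
$$U^\circ(\mu(\pi))=c_1\beta\,|\bar\gamma(\pi)|,\qquad U_{\rm med}(\mu(\pi))=\frac12+\frac\beta4\,\bar\gamma(\pi). \tag{11}$$

**Information.** We reveal $W_A$ to the learner, which can only help it.

**Lemma 5.** *Let $I_b(a)=\mathsf E_0\big[(\mathsf E_0[r_b\mid W_a])^2\big]$. For every $a\in\Delta$,*
$$\sum_{b\in\Delta_m}I_b(a)\le2.$$

*Proof.* Let $E_w=\{|w-\langle a,\Theta\rangle|\le1/32\}$ and $p(w)=\mathsf P_0(E_w)$. The variable $W_a$ has density $16p(w)$, supported in $[-1/16,1/16]$. Given $W_a=w$, the vector $\Theta$ has its original law conditioned on $E_w$, and $W_b=w+\langle b-a,\Theta\rangle$. So, whenever $p(w)>0$,
$$\big|\mathsf E_0[r_b\mid W_a=w]\big|\le\frac1{p(w)}\Big|\mathsf E_0\big[\mathbf 1_{E_w}e^{-i\langle a,\Theta\rangle/h}\,e^{i\langle b,\Theta\rangle/h}\big]\Big|.$$
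The function $\mathbf 1_{E_w}e^{-i\langle a,\Theta\rangle/h}$ has squared norm $p(w)$. By Bessel's inequality, the squares of the right side sum over $b$ to at most $1/p(w)$. Integrating against $16p(w)\,dw$ gives at most $2$. ∎

Let $\mathsf P_b^a$ and $\mathsf P_0^a$ denote the laws of $W_a$. Their density ratio is $1+\mathsf E_0[r_b\mid W_a]/2\ge1/2$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathsf P_b^a\|\mathsf P_0^a)\le\frac{I_b(a)}4,\qquad \mathrm{KL}(\mathsf P_0^a\|\mathsf P_b^a)\le\frac{I_b(a)}2,\qquad \mathrm{KL}(\mathsf P_b^a\|\mathsf P_{b'}^a)\le I_b(a)+I_{b'}(a). \tag{12}$$

**Proof of Theorem 3.** Draw the $b_x$ independently and uniformly from $\Delta_m$. Let $\hat b_x$ maximize $|\gamma_b(\hat\pi(x))|$ over $b\in\Delta_m$. If $\hat b_x\ne b_x$, then (9) gives $|\gamma_{b_x}(\hat\pi(x))|\le1/\sqrt2$. The policy $x\mapsto b_x$ has $\bar\gamma=1$. By (11), for either utility,
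$$\mathcal R(\hat\pi)\ge\frac{c\beta}V\sum_x\mathbf 1\{\hat b_x\ne b_x\}. \tag{13}$$
We show that each error has probability at least $1/2$.

Fix $x$ and the hidden points at all other contexts. Let $\mathbb P_b$ be the law of the whole experiment when $b_x=b$. Let $\mathbb P_0$ be its law when $\mathsf P_0$ is used at $x$. The expected number of units with context $x$ is $n$.

(a) Take $m=\mathsf m(16n/\log(en))$. Then $M_m\ge16$ and $\log M_m\ge\frac12\log(en)$. For any logging policy, Lemma 5 and (12) give
$$\frac1{M_m}\sum_b\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le\frac n{2M_m}\le\frac{\log M_m}{16}.$$
By Fano's inequality, the error probability is at least $1-1/16-\log2/\log M_m>1/2$.

(b) Take $m=\mathsf m(16n)$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=\mathbb E_{\mathbb P_0}\sum_{i=1}^N\mathbf 1\{X_i=x\}\,\mathrm{KL}(\mathsf P_0^{A_i}\|\mathsf P_b^{A_i}).$$
The expectation is under the same law for every $b$. By Lemma 5 and (12), the average of these divergences is at most $n/M_m\le1/16$. The Pinsker and Jensen inequalities now give
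$$\frac1{M_m}\sum_b\mathbb P_b(\hat b_x=b)\le\frac1{M_m}+\sqrt{\frac1{32}}<\frac12.$$

In both cases, (13) bounds the Bayes regret below by $c/m$. Lemma 1(1) removes the factor $16$ inside $\mathsf m$. ∎

**Proof of Theorem 4.** Take $m=\max\{5,\mathsf m(16n)\}$, which is at most an absolute multiple of $\mathsf m(n)$. Use the logging policy $\underline f\sigma+(1-\underline f)\delta_{a_0}$, where $a_0=(1,0,\dots,0)$.

Since $M_m\ge1+mk\ge2(d+1)$, at least half of the points of $\Delta_m$ are neither vertices nor the center of $\Delta$. By Lemma 5, one such point $b$ satisfies $\int I_b\,d\sigma\le4/M_m$. Let $b'\ne b$ be obtained by permuting the coordinates of $b$. By symmetry, it satisfies the same bound. The menu is $\{b,b'\}$.

Each of these two points has a nonzero coordinate $j\ne1$. Integrating over $\Theta_j$ shows that $I_b(a_0)=I_{b'}(a_0)=0$.

Let $X$ be uniform on a shattered set of size $V$, and draw each $b_x$ independently and uniformly from $\{b,b'\}$. By (12), changing one $b_x$ changes the law of the data by a divergence of at most $8n/M_m\le1/2$. The total variation distance is then at most $1/2$. Consequently the probability that $\hat\pi(x)=b_x$ lies in $[1/4,3/4]$.

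By (9), $\bar\gamma(\pi)$ is the fraction of contexts with $\pi(x)=b_x$. Hence
$$\tfrac14\le\mathbb E\,\bar\gamma(\hat\pi)\le\tfrac34.$$
By shattering, $\Pi$ contains policies with $\bar\gamma=0$ and with $\bar\gamma=1$. Equation (11) therefore gives Bayes regret at least $c/m$ for $U^\circ$, $-U^\circ$ and $U_{\rm med}$.

For $U_{1/2}$ we use $\vartheta=\pi/2$. A change of variables gives
$$U_{1/2}(\nu_w)=\int_0^{1/2-w}G(u)\,du+w\int_0^{1/4}G(u)g'(u)\,du=p_2(w)+\beta h\cos(w/h),$$
where $p_2$ is a quadratic polynomial.

Each monomial of $p_2(W_a)$ involves at most two of $S,\Theta_1,\dots,\Theta_d$. Since $b_x$ is not a vertex, $r_{b_x}$ oscillates over whole periods in at least three of these variables. Integrating over one that is absent from the monomial shows that $\mathsf E_0[r_{b_x}p_2(W_a)]=0$. Also, $W_b$ and $W_{b'}$ have the same law under $\mathsf P_0$. With (10), we obtain
$$U_{1/2}(\mu(\pi))=\mathsf E_0\,p_2(W_b)+\frac{\beta h}4\,\bar\gamma(\pi).$$
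The Bayes regret is therefore at least $\beta h/16\ge c/m^2$. ∎
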